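# Light-Cone Limits of Metropolis-Corrected Round Trips in Lattice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A round-trip sampler pulls the current configuration back to an intermediate one, regenerates it, and applies a single Metropolis test to the whole lattice. Because this test is nonlocal, bounds for local dynamics do not cover the chain. We consider nearest-neighbor targets and round trips whose endpoint and work terms depend on independent site noises within distance $R$. For bounded observables, we prove that the Dirichlet form is at most a dimensional constant times that of heat-bath dynamics on blocks of scale $\ell$, plus a remainder of order $e^{-c\ell/R}$. No accuracy of the model is assumed, and the remainder is optimal up to the value of $c$. Consequently the spectral gap for the critical Ising model on a torus of odd side $L$ is $O((R/L)^2\log^4L)$. A free field attains the exponent two. For two-dimensional $U(1)$ gauge theory at fixed physical area, only the forward map needs to be local. The largest attainable probability of changing the topological charge is then $\exp[-\Theta(\sqrt\beta/R)]$ as $\sqrt\beta/R\to\infty$, whereas exact conditional matching permits at most $\exp(-c\beta/R^2)$.

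## 1 Introduction

Forward–backward path moves turn an approximate transport into an exact Markov update. Examples include tempered transitions, Metropolis-adjusted diffusion paths, and the round-trip kernel of Neural Non-Equilibrium Hamiltonian Monte Carlo (NHMC) (Neal, 1996; Chen et al., 2026; Anonymous, 2026). On a lattice, the transport is often built from convolutions and has a finite light cone. The acceptance decision still depends on every site.

Anonymous (2026) observes that a round trip is an independence Metropolis–Hastings (IMH) step conditional on its intermediate configuration, or bridge. That paper bounds the accepted inter-region flow below by an ideal flow minus a conditional mismatch. It also bounds the spectral gap below, and leaves open whether the constants in that bound can be uniform toward the continuum. We ask how good these quantities can become when the networks are arbitrary but the light cone is fixed.

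Existing results address other parts of this question. Hybrid-Gibbs comparisons relate the accepted chain to the ideal one (Qin et al., 2025; Ascolani et al., 2026), and Qian (2026) shows that the ideal flow between two regions bounds the accepted flow above. The ideal chain can mix in one step, so these comparisons give no obstruction. Limits on local generators concern their uncorrected output (Hu et al., 2025; Sahu et al., 2026; Najafgholizadeh & Afsharchi, 2026). Exponential loss of acceptance with volume concerns a fixed local error (Iso & Wang, 2026). Finally, the bound $z\ge2$ on the Ising dynamic exponent requires the transition rule itself to be local (Masaoka et al., 2025).

We compare every local round trip, including its global test, with block heat-bath dynamics. At polynomial accuracy, the test is worth at most a logarithmic enlargement of the blocks. This extends $z\ge2$ to round trips of fixed radius. We then determine the rate of topological freezing in two-dimensional $U(1)$ theory, with an upper bound for all local forward maps and a matching NHMC construction. Both results depend on the shared bridge. Section 4.3 gives a sitewise Metropolis proposal without one that escapes the freezing bound.

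## 2 Local Path Construction and Correction

Let $\Lambda=\mathbb Z_L^d$ carry the $\ell^\infty$ distance. Each site has a standard Borel state space, and a gauge link belongs to its base site. The target $\pi$ has a Boltzmann density with respect to a product measure. We call it *nearest-neighbor* if its energy is a sum of finite terms, each depending on a set of sites of diameter at most one. Constants $c,C$ are positive and absolute, while $c_d,C_d$ depend only on $d$. Their values may change between occurrences.

### 2.1 Round trips

A round trip consists of a bridge law $\rho$, forward record laws $f_u$, positive densities $w_u$ with respect to $f_u$, and an endpoint map $\mathsf E(u,a)$. We require
$$U\sim\rho,\quad A\sim h_U:=w_Uf_U\quad\Longrightarrow\quad \mathsf E(U,A)\sim\pi. \tag{1}$$
From $x$, the kernel $K_{\rm RT}$ draws $(u,a)$ from the law in (1) conditioned on the endpoint $x$. It then draws $a'\sim f_u$ and moves to $\mathsf E(u,a')$ with probability $1\wedge w_u(a')/w_u(a)$. In NHMC, the first draw is the reverse path and $w_u\propto e^{-W}$, where $W$ is the recorded work (Anonymous, 2026, Proposition 2).

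At stationarity, accepted moves have the symmetric law
$$\rho(du)\,f_u(da)\,f_u(da')\,\min\{w_u(a),w_u(a')\}. \tag{2}$$
The kernel is therefore reversible. For a stationary transition $X\to X'$, write
$$\mathcal E_{\rm RT}(g)=\tfrac12\mathbb E[(g(X')-g(X))^2],\qquad \operatorname{Gap}(K_{\rm RT})=\inf_g\frac{\mathcal E_{\rm RT}(g)}{\operatorname{Var}_\pi(g)}.$$
The inter-region flow out of a set is the value of $\mathcal E_{\rm RT}$ on its indicator. *Exact conditional matching* means $w_u\equiv1$.

### 2.2 Light cones

**Definition 1 (Radius).** Let $R\ge1$ be an integer. Suppose that, for every $u$, the record $a=(a_v)_{v\in\Lambda}$ has independent coordinates under $f_u$. The round trip has *forward radius $R$* if

- **(L1)** the endpoint at $v$ depends only on record coordinates within distance $R$ of $v$.

It has *radius $R$* if, in addition,

- **(L2)** $\log w_u$ is a sum over $v$ of finite terms, each depending only on record coordinates within distance $R$ of $v$.

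The dependence on $u$ is unrestricted. No smoothness, equivariance, or bound on the work is imposed.

For example, consider NHMC on a nearest-neighbor target with $T$ stages of $n_{\rm LF}$ leapfrog substeps. Suppose the Gaussian momenta are conditionally independent across sites, and that all forces, means, and widths have receptive radius $r_0\ge1$. Take $a_v$ to be the standardized momenta drawn at $v$. Each substep extends the dependence by $r_0$, and the final kick, reverse density, and energy need at most one more extension. Hence
$$R=r_0(Tn_{\rm LF}+1) \tag{3}$$
is a valid radius. Diffusion-path chains with local drifts are treated in the same way. Path-IMH with a product reference has the stationary endpoint transitions of a round trip with a trivial bridge, with the reference draw included in $a$. Our upper bounds apply to it as well.

## 3 Round Trips and Block Heat-Bath Dynamics

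### 3.1 The comparison chain

Fix an integer $1\le\ell\le L/2$. Place an even number of cut points on $\mathbb Z_L$, with consecutive spacings between $\ell$ and $2\ell$, and color them alternately $0$ and $1$. For $\sigma\in\{0,1\}^d$, let $S_\sigma$ contain the sites whose $i$th coordinate is not a cut point of color $\sigma_i$, for every $i$. This set is a union of boxes of side less than $4\ell$, at mutual distance at least two.

Write $\Pi_Sg=\mathbb E_\pi[g\mid x_{S^c}]$, and define
$$P_\ell=2^{-d}\sum_\sigma\Pi_{S_\sigma},\qquad \mathcal H_\ell(g)=2^{-d}\sum_\sigma\|g-\Pi_{S_\sigma}g\|_{L^2(\pi)}^2. \tag{4}$$
This is a tiled heat-bath chain of the kind used by Blanca et al. (2017), and $\mathcal H_\ell$ is its Dirichlet form. For a nearest-neighbor target, the boxes are redrawn independently. Thus $P_\ell$ is itself an exactly matched round trip of radius $4\ell$. Its bridge is $(\sigma,x_{S_\sigma^c})$, and its record stores the randomness for each box at one site of that box.

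### 3.2 The effect of the global test

**Theorem 1 (Heat-bath comparison).** *Let $\pi$ be nearest-neighbor and let the round trip have radius $R$. For every integer $1\le\ell\le L/2$ and every bounded measurable $g$,*
$$\mathcal E_{\rm RT}(g)\le2\cdot400^d\Big[\mathcal H_\ell(g)+e^{-\ell/(204R)}\operatorname{osc}(g)^2\Big], \tag{5}$$
*where $\operatorname{osc}(g)=\sup g-\inf g$.*

The constants are independent of the volume, the couplings, and the model. For $4\le R\le L$, the largest Dirichlet form attainable at radius $R$ is at least $\mathcal H_{\lfloor R/4\rfloor}(g)$. Up to a constant factor and an error $\varepsilon\operatorname{osc}(g)^2$, it is at most that of heat-bath blocks of scale $CR\log(1/\varepsilon)$, whenever those fit in the torus.

The proof splits an accepted move into two moves, one inside a family of slabs and one outside it. The intermediate record could have a much smaller weight than either original record. Among $m$ separated families, however, at least half preserve the weight up to a fixed factor, except on a set of accepted mass $O(e^{-cm})$. Repeating the split in each direction leaves moves confined to separated boxes (Appendix A).

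**Proposition 1 (The remainder is necessary).** *For all $d,R,\ell$, all $L>4\ell$, and all $\varepsilon>0$, there are a nearest-neighbor target, a round trip of radius $R$, and an observable $g$ with values $\pm1$ such that*
$$\mathcal H_\ell(g)\le\varepsilon,\qquad \mathcal E_{\rm RT}(g)\ge2^{-4\ell/R}.$$

In this example, separate pieces of the lattice make independent guesses. The global test accepts when the guesses agree.

### 3.3 A diffusive bound

**Theorem 2 (Correlations bound the gap).** *Let $\pi$ be nearest-neighbor. Suppose $g_0,g_1$ take values in $[-1,1]$, depend on sets of sites at distance at least $r$, and satisfy $\operatorname{Cov}_\pi(g_0,g_1)\ge\eta>0$. Every round trip of radius $R\le r$ satisfies*
$$\operatorname{Gap}(K_{\rm RT})\le C_d\,\frac{R^2}{r^2}\,\log^2\frac2\eta\,\log^2\frac{2r}{R\eta}. \tag{6}$$

Appendix B constructs a bounded slow observable for $P_\ell$ and substitutes it into (5). The construction uses the Chebyshev argument of Carne (1985), Gosset & Huang (2016), and Masaoka et al. (2025).

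## 4 Lattice Examples

### 4.1 Critical slowing down

Consider the zero-field ferromagnetic Ising model with $d\ge2$ and odd $L\ge3$, at or below its critical temperature. The Simon–Lieb inequality gives
$$2d\sum_{v:\,\|v\|_\infty=(L-1)/2}\mathbb E_\pi[x_0x_v]\ge1$$
(Masaoka et al., 2025, Eq. 24). Some spin at distance $(L-1)/2$ therefore has covariance at least $(2d)^{-2}L^{1-d}$ with the origin. Theorem 2 yields
$$\operatorname{Gap}(K_{\rm RT})\le C_d(R/L)^2\log^4L \tag{7}$$
for every round trip of radius $R$. For $R>(L-1)/2$ the bound is trivial. At fixed radius the dynamic exponent is thus at least two, even if the model is retrained at every volume.

The exponent in Theorem 2 cannot be increased.

**Proposition 2 (Free field).** *Let $\pi$ be the centered Gaussian field with precision matrix $L^{-2}I-\Delta$, where $\Delta$ is the lattice Laplacian. If $4$ divides $L$ and $4\le R\le L/4$, the supremum over round trips of radius $R$ satisfies*
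$$c_d(R/L)^2\le\sup\operatorname{Gap}(K_{\rm RT})\le C_d(R/L)^2\log^2(L/R).$$

### 4.2 Topological transitions in compact $U(1)$

Let $d=2$. The link angles $\theta$ have plaquette angles $\varphi_p\in[-\pi,\pi)$, Wilson action $S_W=\beta\sum_p(1-\cos\varphi_p)$, and integer charge $Q=(2\pi)^{-1}\sum_p\varphi_p$. For a stationary transition, put
$$\mathsf p=\Pr[Q(X')\ne Q(X)],\qquad \lambda=\sqrt\beta/R.$$

**Theorem 3 (Rate of topological freezing).** *There is an absolute constant $\beta_0$ such that the following hold for $\beta\ge\beta_0$ and $1\le R\le\sqrt\beta\le L$.*

*(a) Every round trip of forward radius $R$ satisfies $\mathsf p\le C(L/R)^2e^{-c\lambda}$.*

*(b) Some one-stage NHMC model of radius $R$, with independent local discrete labels, satisfies $\mathsf p\ge\frac14e^{-85\lambda}$.*

*(c) Every exactly matched round trip of forward radius $R$ satisfies $\mathsf p\le C(L/R)^2e^{-c\lambda^2}$.*

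Part (a) allows an arbitrary, nonlocal reverse law. At fixed physical area $L^2/\beta\ge1$, the prefactor is a constant times $\lambda^2$. The optimal value of $-\log\mathsf p$ is therefore of order $\lambda$ as $\lambda\to\infty$. Parts (b) and (c) show that the best local round trips then have mismatched conditional laws.

The exponent comes from a balance of two costs. Spreading one unit of flux over $k$ blocks of side $R$ costs action of order $\lambda^2/k$. Making these blocks act together, using only independent noise, costs a factor $e^{-Ck}$ in probability. The optimum is $k\asymp\lambda$. Appendix C proves that no local forward map does better.

Theorem 3 settles the continuum question of Anonymous (2026, Eq. 142) for this target and local forward maps. Proposition 4 of that paper gives $\operatorname{Gap}(K_{\rm RT})\ge c_{\rm dom}(1-\gamma_{\rm mc}^2)$. Here $c_{\rm dom}$ is a constant with $f_u\ge c_{\rm dom}h_u$, and $\gamma_{\rm mc}$ is the maximal correlation between endpoint and bridge. Part (b) with $R=\lfloor\sqrt\beta\rfloor$, together with the symmetry $Q\mapsto-Q$, shows that $c\le\Pr_\pi(Q\ge1)\le1/2$. Testing with the indicator of this event gives
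$$c_{\rm dom}(1-\gamma_{\rm mc}^2)\le\operatorname{Gap}(K_{\rm RT})\le C\,\frac{L^2}{\beta}\,e^{-c\lambda}. \tag{8}$$
At fixed area, uniform constants therefore require $R$ to be at least of order $\sqrt\beta$. By (3), at fixed receptive radius the number of substeps must grow at least as the inverse lattice spacing.

Theorem 3 of the same paper bounds the accepted flow below by the ideal flow minus the mean conditional total variation distance. For any two distinct charge sectors, part (a) shows that this difference is at most $C(L/R)^2e^{-c\lambda}$. At large $\lambda$ and fixed area, a local model cannot make the ideal flow large while keeping the mismatch small.

### 4.3 Moves outside the bounds

Locality alone does not freeze the charge. Let $\omega$ be the unit-flux field of Appendix C.3 on a square of side $\lfloor\sqrt\beta\rfloor$. The map $\theta\mapsto\omega-\theta$ is a sitewise Haar-preserving involution. The estimates in that appendix, applied to $-\theta$, show that its ordinary Metropolis correction sends $Q$ to $1-Q$ with probability at least an absolute constant. A round trip cannot exploit such a deterministic map, because its reverse and forward applications cancel.

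A nonlocal reference can also avoid the bound when it is used for independent proposals. The structured $U(1)$ reference of Anonymous (2026) has normalized importance weight at most $e^\beta/I_0(\beta)\le C\sqrt\beta$. Its independence sampler consequently has gap at least $c/\sqrt\beta$ (Mengersen & Tweedie, 1996). The reference cancels from the round-trip acceptance ratio, so a local round trip receives no such benefit.

## 5 Discussion and Conclusion

For nearest-neighbor targets, a global Metropolis test extends the reach of a local round trip by at most a logarithmic factor at polynomial accuracy. This preserves diffusive critical slowing down. At exponentially small probabilities the test matters more: it improves the $U(1)$ freezing exponent from at least order $\beta/R^2$ to order $\sqrt\beta/R$, and no further.

The locality assumptions are restrictive in identifiable ways. Global sign-flip or flux labels in the forward record, spatial normalization layers, and reduced coordinates with a closure plaquette can all violate Definition 1. Several models trained by Anonymous (2026) use these ingredients, and our bounds do not apply to those runs. The results show that, on the targets of Section 4, a round trip needs either a nonlocal ingredient or a growing light cone to avoid slowing down. We have not determined the optimal logarithmic powers in (6) or the leading constant in the freezing exponent.

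## References

D. Albandea, P. Hernández, A. Ramos, and F. Romero-López. Topological sampling through windings. *European Physical Journal C*, 81:873, 2021.

Anonymous. Neural non-equilibrium Hamiltonian Monte Carlo for corrected Boltzmann sampling. Submission to ICLR 2027, 2026.

F. Ascolani, G. O. Roberts, and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. *Journal of the Royal Statistical Society B*, 88:1231–1250, 2026.

A. Blanca, P. Caputo, A. Sinclair, and E. Vigoda. Spatial mixing and non-local Markov chains. arXiv:1708.01513, 2017.

T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109:399–405, 1985.

H. Chen, S. Liu, and J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

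D. Gosset and Y. Huang. Correlation length versus gap in frustration-free systems. *Physical Review Letters*, 116:097202, 2016.

F. Hu, G. Liu, Y. F. Zhang, and X. Gao. Local diffusion models and phases of data distributions. arXiv:2508.06614, 2025.

S. Iso and L. Wang. Evaluating generative samplers for lattice field theory by scale. arXiv:2611.11108, 2026.

M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 18:1149–1178, 1989.

P.-L. Lions. On the Schwarz alternating method I. In *First International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1988.

R. Masaoka, T. Soejima, and H. Watanabe. Rigorous lower bound of the dynamical critical exponent of the Ising model. arXiv:2502.09908, 2025.

K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24:101–121, 1996.

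A. Najafgholizadeh and M. Afsharchi. Infinite worlds from one example: What local generators must share. arXiv:2611.01048, 2026.

R. M. Neal. Sampling from multimodal distributions using tempered transitions. *Statistics and Computing*, 6:353–366, 1996.

M. Qian. Round-trip updates of learned nonequilibrium Hamiltonian paths. arXiv:2607.15682, 2026.

Q. Qin, N. Ju, and G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. *Annals of Statistics*, 53:1613–1638, 2025.

S. Sahu, Y. Zou, and T. H. Hsieh. Non-equilibrium boundary transition from thermal bulk criticality. arXiv:2612.02585, 2026.

## A Heat-Bath Comparison Arguments

### A.1 Splitting an accepted move

Fix $u$ and omit it from the notation. Let $a,a'$ be independent with law $f$. For $S\subseteq\Lambda$, let the hybrid $a^S$ equal $a'$ on $S$ and $a$ elsewhere. Routing a move through hybrids follows the canonical-path idea of Jerrum & Sinclair (1989). For a bounded function $G$ of the record, define
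$$\mathcal D_S=\tfrac12\mathbb E\big[\min\{w(a),w(a^S)\}\,(G(a)-G(a^S))^2\big].$$

**Lemma 1 (Splitting).** *Assume (L2), and let $\Gamma_1,\dots,\Gamma_m\subseteq\Lambda$ have mutual distances greater than $2R$. For every $S$,*
$$\mathcal D_S\le\frac{100}{m}\sum_{j=1}^m\big(\mathcal D_{S\cap\Gamma_j}+\mathcal D_{S\setminus\Gamma_j}\big)+e^{-m/17}\operatorname{osc}(G)^2. \tag{9}$$

*Proof.* Condition on $a_{S^c}$ and divide $w$ by its conditional mean. Each $\mathcal D$ term is homogeneous in $w$, and the conditional mean has expectation one. It therefore suffices to treat the case in which $S$ is the whole index set and contains every $\Gamma_j$.

Let $a_0$ denote the coordinates outside $\bigcup_j\Gamma_j$. No term in (L2) involves two different sets $\Gamma_j$, so
$$w(a)=w_0(a_0)\prod_jw_j(a_{\Gamma_j};a_0).$$
Normalize each $w_j$ to have conditional mean one given $a_0$. Then $\mathbb Ew_0=1$. Put $s_j=w_j(a_{\Gamma_j};a_0)$ and $t_j=w_j(a'_{\Gamma_j};a_0)$. Given $a_0$, these $2m$ variables are independent, and $s_j,t_j$ have the same law. Moreover, $w(a^{\Gamma_j})/w(a)=t_j/s_j$.

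Define $\phi(z)=6/5$ for $z<1/25$ and $\phi(z)=1$ otherwise. For all $s,t>0$,
$$\sqrt s\,\phi(t/s)+\sqrt t\,\phi(s/t)\le\sqrt{2(s+t)}.$$
Indeed, if $t<s/25$, the left side is at most $\frac75\sqrt s\le\sqrt{2s}$. The case $s<t/25$ is symmetric, and the remaining case is Cauchy–Schwarz. Symmetrization and Jensen's inequality now give
$$\mathbb E[\sqrt{s_j}\,\phi(t_j/s_j)\mid a_0]\le\tfrac12\mathbb E\big[\sqrt{2(s_j+t_j)}\mid a_0\big]\le1.$$
Let $J$ count the indices with $w(a^{\Gamma_j})<w(a)/25$. Conditional independence yields
$$\mathbb E\big[\sqrt{w(a)}\,(6/5)^J\big]\le\mathbb E\sqrt{w_0}\le1.$$

Set $b=(6/5)^{m/3}$. Separating the cases $w(a)>b$ and $w(a)\le b$, we obtain
$$\begin{aligned}\mathbb E\big[\min\{w(a),w(a')\}\mathbf 1_{J\ge m/2}\big]&\le\mathbb E\big[w(a')\mathbf 1_{w(a)>b}\big]+\sqrt b\,\mathbb E\big[\sqrt{w(a)}\,\mathbf 1_{J\ge m/2}\big]\\&\le b^{-1}+\sqrt b\,(6/5)^{-m/2}=2/b\le2e^{-m/17}.\end{aligned}$$
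This event contributes at most the last term of (9).

If $J<m/2$, at least half of the hybrids $z=a^{\Gamma_j}$ satisfy $w(z)\ge w(a)/25$. For each of them,
$$\begin{aligned}\min\{w(a),w(a')\}(G(a)-G(a'))^2\le{}&50\min\{w(a),w(z)\}(G(a)-G(z))^2\\&+50\min\{w(a'),w(z)\}(G(a')-G(z))^2.\end{aligned}$$
Average over these indices, and then include the other indices on the right. The pair $(a',a^{\Gamma_j})$ has the law of $(a,a^{S\setminus\Gamma_j})$, so taking expectations proves (9). □

### A.2 Proof of Theorem 1

Put $m=\lfloor\ell/(12R)\rfloor$. If $m=0$, the claim follows from $\mathcal E_{\rm RT}(g)\le\operatorname{osc}(g)^2/2$.

Otherwise let $b=2R+1$. Since $L\ge2mb$, we can partition $\mathbb Z_L$ into consecutive arcs with between $b$ and $2b$ sites, their number being a multiple of $2m$. Let $I_j$ be the union of the arcs whose index is $2j$ modulo $2m$. In each direction $i$, the sets $\{v:v_i\in I_j\}$, $1\le j\le m$, have mutual distances greater than $2R$.

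Take $G=g\circ\mathsf E(u,\cdot)$. By (2), $\mathcal E_{\rm RT}(g)=\int\mathcal D_\Lambda\,d\rho$. Applying Lemma 1 successively in the $d$ directions gives
$$\mathcal D_\Lambda\le200^d\Big[\operatorname*{avg}_S\mathcal D_S+e^{-m/17}\operatorname{osc}(g)^2\Big]. \tag{10}$$
The average runs over product sets whose factors are sets $I_j$ or their complements, and it does not depend on $u$.

Each factor consists of runs of at most $2b(2m-1)$ sites, separated by at least $2R+1$ sites. The $R$-neighborhood $S^+$ of such a product set is therefore a union of boxes of side at most $4mb\le\ell$, at mutual distance at least two.

By (L1), the endpoints of $a$ and $a^S$ agree outside $S^+$. Hence $\bar G=(\Pi_{S^+}g)\circ\mathsf E(u,\cdot)$ takes the same value on both records, and
$$\mathcal D_S\le2\,\mathbb E_f\big[w\,(G-\bar G)^2\big].$$
Integrating over $u$ and using (1) gives
$$\int\mathcal D_S\,d\rho\le2\|g-\Pi_{S^+}g\|^2. \tag{11}$$

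A box of side at most $\ell$ contains at most one cut point in each coordinate, so it lies in some $S_\sigma$. Group the boxes of $S^+$ accordingly into disjoint sets $T_\sigma\subseteq S_\sigma$. Given the configuration outside $S^+$, these groups are independent. The Efron–Stein inequality (Efron & Stein, 1981) and monotonicity of mean conditional variance give
$$\|g-\Pi_{S^+}g\|^2\le\sum_\sigma\|g-\Pi_{T_\sigma}g\|^2\le2^d\mathcal H_\ell(g).$$
Combine this with (10), (11), and $e^{-m/17}\le2e^{-\ell/(204R)}$. □

### A.3 Proof of Proposition 1

Use spins $\pm1$, with ferromagnetic coupling $J$ along one straight segment of $4\ell$ sites and no other interactions. Let $g$ be the first spin of the segment. Every $S_\sigma$ omits some site $v$ of the segment, so
$$\|g-\Pi_{S_\sigma}g\|^2\le\mathbb E_\pi(g-x_v)^2\longrightarrow0\qquad(J\to\infty).$$

Divide the segment into $k=\lceil4\ell/R\rceil$ consecutive pieces of at most $R$ sites. In both the reverse and the forward path, flip each piece according to an independent fair bit. Store each bit in its piece. Since $w_u(a)\propto\pi(\mathsf E(u,a))$, the radius is $R$. With probability $2^{-k}$ the round trip flips the entire segment, and this move is always accepted. Thus $\mathcal E_{\rm RT}(g)\ge2^{1-k}\ge2^{-4\ell/R}$. □

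## B Spectral Gap Analysis

### B.1 Proof of Theorem 2

Set
$$\kappa=\log\frac8\eta,\qquad \ell=\Big\lceil408R\log\frac{2r}{R\eta}\Big\rceil,\qquad n=\Big\lceil\frac r{4\ell}\Big\rceil-1,\qquad t=\Big\lfloor\frac{n^2}{2\kappa}\Big\rfloor.$$
If $t=0$, then $r\le C\ell\sqrt\kappa$, and (6) follows from $\operatorname{Gap}\le2$ by increasing $C_d$. Otherwise $4\ell\le4\ell n<r\le L/2$ and $t\ge r^2/(256\ell^2\kappa)$. Write $P=P_\ell$, a positive self-adjoint contraction on $L^2(\pi)$.

Suppose $\psi$ depends on a set $A$ of sites. Then $\Pi_{S_\sigma}\psi=\Pi_{S'}\psi$, where $S'$ is the union of the boxes of $S_\sigma$ that meet $A$. This function depends only on sites within distance $4\ell$ of $A$. If $g_0$ depends on none of those sites, then $\Pi_{S'}g_0=g_0$, and hence $\langle g_0,P\psi\rangle=\langle g_0,\psi\rangle$. By induction,
$$\langle g_0,P^jg_1\rangle=\langle g_0,g_1\rangle\qquad(0\le j\le n). \tag{12}$$

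Let $T_k$ be the Chebyshev polynomials and $\Sigma_t$ a simple random walk at time $t$. Expanding $\cos^t$ gives Carne's identity $P^t=\mathbb E\,T_{|\Sigma_t|}(P)$. Since $T_k(1)=1$ and $\|T_k(P)\|\le1$, Eq. (12) and Hoeffding's inequality imply
$$|\langle g_0,P^tg_1\rangle-\langle g_0,g_1\rangle|\le2\Pr(|\Sigma_t|>n)\le4e^{-n^2/(2t)}\le\eta/2.$$
The function $g=P^tg_1$ has the same mean as $g_1$. It therefore satisfies $|g|\le1$ and $\operatorname{Cov}(g_0,g)\ge\eta/2$, so $\operatorname{Var}(g)\ge\eta^2/4$.

By the spectral theorem, $v_s=\operatorname{Var}(P^sg_1)=\int_{[0,1]}z^{2s}\mu(dz)$ for a positive measure $\mu$. This sequence is log-convex and $v_0\le1$. Consequently
$$\frac{\mathcal H_\ell(g)}{\operatorname{Var}(g)}\le1-\frac{v_{t+1}}{v_t}\le1-\Big(\frac{v_t}{v_0}\Big)^{1/t}\le\frac{2\log(2/\eta)}t.$$
The choice of $\ell$ gives $e^{-\ell/(204R)}\le(R\eta/2r)^2$. Theorem 1 now yields
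$$\operatorname{Gap}(K_{\rm RT})\le2\cdot400^d\Big[\frac{2\log(2/\eta)}t+\frac{4R^2}{r^2}\Big].$$
Substituting the lower bound on $t$ proves (6). □

### B.2 Proof of Proposition 2

*Upper bound.* Average the field over the two slabs $0\le v_1<L/4$ and $L/2\le v_1<3L/4$. Each average equals the global average, of variance $L^{2-d}$, plus a remainder independent of it. The nonzero eigenvalues of $-\Delta$ are at least $16/L^2$, so each remainder has variance at most $L^{2-d}/4$. The two averages thus have correlation at least $3/5$. Their signs have covariance at least $(2/\pi)\arcsin(3/5)>2/5$. Apply Theorem 2 with $r=L/4$.

*Lower bound.* We use $P_\ell$ with $\ell=\lfloor R/4\rfloor$ and the partition-of-unity argument of Lions (1988). Equip $\mathbb R^\Lambda$ with the inner product of the precision matrix $\mathsf A$. Let $p_\sigma$ be the orthogonal projection onto vectors supported in $S_\sigma$.

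Identify $y$ with the linear observable $y^{\mathsf T}\mathsf Ax$. Then $\Pi_{S_\sigma}$ acts as $1-p_\sigma$ on linear observables. On the $k$th Wiener chaos it acts as $(1-p_\sigma)^{\otimes k}\le(1-p_\sigma)\otimes I$. Hence $\operatorname{Gap}(P_\ell)$ is at least the smallest eigenvalue of $2^{-d}\sum_\sigma p_\sigma$.

Interpolating linearly between cut points and taking products gives functions $0\le\chi_\sigma\le1$ supported in $S_\sigma$. They sum to one and change by at most $1/\ell$ across an edge. Therefore
$$\|\chi_\sigma y\|_{\mathsf A}^2\le2\|y\|_{\mathsf A}^2+2d\ell^{-2}\|y\|_2^2\le C_d(L/\ell)^2\|y\|_{\mathsf A}^2.$$
Cauchy–Schwarz applied to $\|y\|_{\mathsf A}^2=\sum_\sigma\langle p_\sigma y,\chi_\sigma y\rangle_{\mathsf A}$ gives $\sum_\sigma\|p_\sigma y\|_{\mathsf A}^2\ge c_d(\ell/L)^2\|y\|_{\mathsf A}^2$. □

## C Topological Transition Analysis

### C.1 Plaquette estimates

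Let $V=L^2\ge\beta$. Under the target, the plaquette angles are independent von Mises variables conditioned on having sum zero modulo $2\pi$. The von Mises density is symmetric and at most $C\sqrt\beta\,e^{-2\beta\varphi^2/\pi^2}$. Before conditioning, it follows that
$$\mathbb Ee^{s\varphi}\le e^{Cs^2/\beta}\quad(s\in\mathbb R),\qquad \mathbb E\cos\varphi\le1-c/\beta. \tag{13}$$

Its Fourier coefficients are $c_j=I_j(\beta)/I_0(\beta)>0$. The sequence $e^{-\beta}I_j(\beta)$ is the law of a difference of two independent Poisson variables, so it is log-concave. Hence $c_j\le c_1^{|j|}\le e^{-c|j|/\beta}$.

For any $k\le V/2$ plaquettes, Fourier expansion bounds the ratio of their target density to their unconditioned density by
$$\frac{\sum_jc_j^{V-k}}{\sum_jc_j^V}\le\sum_je^{-c|j|V/(2\beta)}\le C. \tag{14}$$

### C.2 Proof of Theorem 3(a) and (c)

Both bounds are trivial for bounded $\lambda$ after increasing $C$. We may therefore assume that $\lambda$ exceeds a large absolute constant.

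Partition the torus into a rectangular grid of $n\le(L/R)^2$ blocks with sides between $R+1$ and $4R$. Assign each plaquette to the block of its base site, and put
$$Y_B=\lambda\Big|\sum_{p\in B}\varphi_p\Big|.$$
By (L1), $Y_B$ depends only on record coordinates in the $3\times3$ array of blocks centered at $B$. By (13), the unconditioned variables $Y_B$ are sub-Gaussian with an absolute constant.

Call two distinct blocks *adjacent* if their cyclic block coordinates differ by at most two in each direction. Nonadjacent blocks use disjoint record coordinates. The adjacency graph has degree at most $24$. Thus any set of $M$ blocks contains at least $M/25$ pairwise nonadjacent ones, and there are at most $n(24e)^N\le n\,66^N$ connected sets of $N$ blocks.

Choose absolute constants $C_0\ge1$, $p_0$, and $t$ with
$$66\,e^{-C_0}\,\mathbb Ee^{Y_B}\le e^{-1}\ \text{ for all }B,\qquad 66\,(2^9p_0)^{1/50}=e^{-1},\qquad t=100C_0/p_0,$$
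where the expectation is unconditioned. Set $N=\lfloor\lambda/(C_0+25t)\rfloor\ge1$. Any $N$ blocks contain at most $16R^2N\le V/2$ plaquettes.

Let $\mathcal G$ be the set of configurations with $\sum_{B\in A}Y_B\le C_0N$ for every connected set $A$ of $N$ blocks. Equation (14), the exponential Markov inequality, and a union bound give
$$\Pr\nolimits_\pi(\mathcal G^c)\le Cne^{-N}. \tag{15}$$

**Lemma 2 (Rigidity of the charge).** *Fix a bridge and assume (L1). For independent $a,a'\sim f$, let $\mathcal B$ be the event that both endpoints lie in $\mathcal G$ and have different charges. Then $\Pr(\mathcal B)\le ne^{-p_0N/400}$.*

*Proof.* Call a block $B$ *heavy* if $f(Y_B>t)>p_0$, and *light* otherwise.

*Case 1: some connected set of $N$ blocks contains at least $N/2$ heavy blocks.* Choose $M\ge N/50$ pairwise nonadjacent heavy blocks in this set. Their events $\{Y_B>t\}$ are independent under $f$. If the endpoint lies in $\mathcal G$, at most $C_0N/t\le Mp_0/2$ of these events occur. The Chernoff bound gives this probability at most $e^{-Mp_0/8}\le e^{-p_0N/400}$.

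*Case 2: every connected set of $N$ blocks contains more than $N/2$ light blocks.* Call $B$ *rough* if $Y_B(a^S)>t$ for some union $S$ of blocks. At most $2^9$ hybrids are relevant to $B$, and each has law $f$. A light block is therefore rough with probability at most $2^9p_0$. These events are independent for pairwise nonadjacent blocks. The probability that some connected set of $N$ blocks is entirely rough is thus at most
$$n\,66^N(2^9p_0)^{N/50}=ne^{-N}.$$

Suppose that this event does not occur and that both endpoints lie in $\mathcal G$. We show that their charges agree.

Every connected component $A$ of rough blocks has fewer than $N$ elements. Let $A^+$ be the union of the $3\times3$ arrays centered in $A$. These enlarged components are disjoint. Pass from $a$ to $a'$ by replacing the record on one set $A^+$ at a time, and then on each remaining block separately.

Replacing $A^+$ changes the flux in at most $25N$ blocks. The only rough blocks among them are those of $A$. For $B\in A$, the values before and after the replacement are $Y_B(a)$ and $Y_B(a')$. Since $A$ extends to a connected set of $N$ blocks, each of these two families sums to at most $C_0N$. Every other affected block has $Y_B\le t$ before and after. Therefore
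$$2\pi\lambda\,|\Delta Q|\le2C_0N+50tN\le2\lambda.$$
Replacing a remaining block affects nine blocks, none of them rough, and satisfies the same bound. Every hybrid has an integer charge, so $\Delta Q=0$ at every step. □

*Proof of (a).* Both endpoint marginals of the accepted law (2) are bounded by the target. Accepted moves with an endpoint outside $\mathcal G$ thus have mass at most $2\Pr_\pi(\mathcal G^c)$. For the other moves, at each fixed bridge,
$$\mathbb E\big[\min\{w(a),w(a')\}\mathbf 1_{\mathcal B}\big]\le\mathbb E\big[\sqrt{w(a)w(a')}\,\mathbf 1_{\mathcal B}\big]\le\sqrt{\Pr(\mathcal B)},$$
by Cauchy–Schwarz and $\mathbb E[w(a)w(a')]=1$. Equation (15), Lemma 2, and $N\ge c\lambda$ prove the claim. Condition (L2) was not used. □

*Proof of (c).* If $w\equiv1$, the endpoint of each fixed hybrid has the target law after averaging over the bridge. Replace the $n$ blocks one at a time. A replacement can change $Q$ only if one of the nine affected blocks has $Y_B\ge\pi\lambda/9$ before or after it. By (13) and (14), each of these $18n$ events has probability at most $Ce^{-c\lambda^2}$. □

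### C.3 Proof of Theorem 3(b)

The construction assembles a unit-flux move from independent local labels. The move is a spread-out version of the winding update of Albandea et al. (2021).

Take $\beta_0\ge16$, and set $s=\lfloor(R\sqrt\beta)^{1/2}\rfloor$ and $\alpha=2\pi/s^2$. Then
$$\max\{2,R\}\le s\le\sqrt\beta\le L,\qquad \alpha\le\pi/2,\qquad \beta/s^2\le4\lambda.$$
Let $D$ be a square of $s\times s$ plaquettes. There is a field $\omega$ on its interior links whose plaquette angles equal $\alpha$ on $D$ and zero elsewhere, modulo $2\pi$. To construct it, solve the plaquette equations from the leaves of a dual spanning tree of $D$. The equation at the root holds because $s^2\alpha=2\pi$.

Divide the base sites of $D$ into $k=\lceil s/R\rceil^2\le4\lambda$ boxes of side at most $R$. Let $\omega_i$ be the restriction of $\omega$ to box $i$. The model has one stage, with the discrete move
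$$\theta\longmapsto\theta+\tfrac12\sum_{i=1}^k\epsilon_i\omega_i,\qquad \epsilon\in\{-1,1\}^k.$$
The labels are uniform in both directions. The move preserves Haar measure and has inverse label $-\epsilon$. Use step size zero and standard Gaussian momenta in both directions, so that the momentum terms cancel. At a fixed bridge, the work is the endpoint action plus a constant. Storing $\epsilon_i$ in box $i$ gives radius $R$.

With probability $4^{-k}$, all reverse and forward labels equal $+1$. The proposal is then $\theta+\omega$, and it is accepted with probability $1\wedge e^{-\Delta S_W}$. Here
$$\Delta S_W=\beta\sum_{p\in D}\big[(1-\cos\alpha)\cos\varphi_p+\sin\alpha\sin\varphi_p\big]\le\frac{2\pi^2\beta}{s^2}+\beta\sin\alpha\sum_{p\in D}\sin\varphi_p.$$
The last sum has a symmetric law, so $\Delta S_W\le8\pi^2\lambda$ with probability at least $1/2$.

By (13) and (14), the probability that some $p\in D$ has $|\varphi_p|\ge\pi/2$ is at most $C\beta e^{-c\beta}$. This is at most $1/4$ when $\beta_0$ is large enough. Outside that event no plaquette angle wraps, and the charge increases by one. Thus
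$$\mathsf p\ge\tfrac14\,4^{-4\lambda}e^{-8\pi^2\lambda}\ge\tfrac14e^{-85\lambda}.\qquad\square$$
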